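\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sK}{\mathbb{K}}
\newcommand{\sV}{\mathbb{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\dimB}{\dim_{\mathrm B}}
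\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Sharp Width and Sensor Bounds for Operator Neural Networks Without Truncated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The arbitrary-depth approximation theorems of Yu et al.\ for operator neural networks (NNs) either let the width grow with the number of sensors or pass every input through a discontinuous truncation. We determine how narrow an operator NN can be without truncation. Suppose that the compact set of input functions has Hausdorff dimension at most $h$ and box-counting dimension at most $p$, and that the output functions have $n$ variables. Then width $\floor{h+p}+n+1$ suffices for every continuous operator, every accuracy, and every continuous, non-affine, piecewise $C^2$ activation function. For all $h\le p$, we construct an input set on which one neuron fewer fails, whatever the depth and the activation function. On another input set, of Hausdorff dimension zero, no bounded width suffices. We also prove that $\cO((\log(1/\varepsilon)/\varepsilon)^d)$ sensors determine the input to accuracy $\varepsilon$ when the covering numbers of the input set are $\cO(\delta^{-d})$, and that this rate is sharp, including the logarithm.
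\end{abstract}

\section{Introduction}
An operator neural network (NN) approximates a continuous operator $G$ on a compact set $\sV$ of functions. It receives the values of $u\in\sV$ at $m$ sensors, together with a point $\by\in\R^n$, and returns an estimate of $G(u)(\by)$. The classical universal approximation theorem (UAT) for these NNs uses unbounded width~\cite{chen}. Yu, Becquey, Halikias, Mallory, and Townsend~\cite{yu} proved two versions with unbounded depth. The first has width $m+n+5$, which generally grows as the error $\varepsilon$ decreases~\cite[Theorem~3.2]{yu}. The second has width five for non-polynomial activation functions, but it first applies $x\mapsto\floor{10^\kappa x}$ to each input, and these $m+n$ discontinuous neurons are not counted~\cite[Theorem~3.5]{yu}. This leaves open how narrow an ordinary operator NN can be. The same authors raise the problem of relating $m$ to $\varepsilon$ in general, in the hope that $m=\cO(\log(1/\varepsilon))$. We give sharp worst-case answers to both questions in terms of the dimension of $\sV$.

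In Section~\ref{sec.lower}, we construct input sets that force a prescribed width. One of them shows that truncation cannot be dropped from the width-five theorem even when $\sV$ has Hausdorff dimension zero. In Section~\ref{sec.upper}, we prove the matching upper bound. At the critical width, every neuron is needed just to hold the input, so none is left for computation. We free one by replacing truncation with a continuous staircase. On a set of small dimension, the staircase truncates more than half of the coordinates exactly, and this redundancy lets us discard a coordinate. A sweeping construction then carries out the reduction with no spare neuron. In Section~\ref{sec.sensors}, we count the sensors by relating them to graphs without short cycles.

Much is known about the minimum width for functions on a cube in $\R^q$. For uniform approximation by ReLU NNs it is $q+1$~\cite{hanin}, and width $q+3$ suffices for a large class of activation functions~\cite{kidger}. Further results cover vector outputs and $L^p$ norms~\cite{cai,hwang,kim,park,shin}. For an operator NN, these bounds are all at least $m+n$. Results for sets of low intrinsic dimension, such as~\cite{nagler}, concern approximation rates rather than the exact width. The closest tool to our upper bound is Ma\~n\'e's theorem, by which a compact set of box-counting dimension $d$ has an injective linear image in $\R^{\floor{2d}+1}$~\cite{mane,robinson,sauer}. Combined with~\cite{hanin}, it readily gives width $\floor{2d}+n+2$ for ReLU. We regard this as the baseline. Our contribution is to remove the last neuron, to do so for a broad class of activation functions, and to show that no further neuron can be removed.

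The number of sensors has been estimated for particular operators and input distributions~\cite{lanthaler,deeponet}, for analytic attractors~\cite{friz}, and in terms of linear approximability~\cite{krieg}. If we only know that $\sV$ has covering numbers $\cO(\delta^{-d})$, then using one sensor for each pair of sets in a cover gives $m=\cO(\varepsilon^{-2d})$. We are not aware of an earlier sharp bound under this hypothesis.

Throughout, $\sK_1$ is a compact metric space, $\sK_2\subset\R^n$ is compact with $n\geq1$, $\sV\subset\cC(\sK_1)$ is nonempty and compact, and $G:\sV\to\cC(\sK_2)$ is continuous. We write $\|\cdot\|$ for the uniform norm, $|\cdot|$ for the maximum norm of a vector, and $t_+=\max\{t,0\}$ for the ReLU. A $\sigma$-activated NN is a map
\[
F=T_{L}\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0,\qquad L\geq1,
\]
where the $T_i$ are affine and $\sigma:\R\to\R$ acts on each entry. Its width is the largest output dimension of $T_0,\ldots,T_{L-1}$. An \textit{operator NN} consists of sensors $x_1,\ldots,x_m\in\sK_1$ and a NN $F:\R^{m+n}\to\R$. Its \textit{error} is
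\[
\sup_{u\in\sV,\ \by\in\sK_2}|G(u)(\by)-F(Su,\by)|,\qquad Su:=(u(x_1),\ldots,u(x_m)).
\]
Let $N(\sV,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $\sV$. The upper box-counting dimension is $\dimB\sV=\limsup_{\delta\to0}\log N(\sV,\delta)/\log(1/\delta)$, and $\dimH\sV\le\dimB\sV$ is the Hausdorff dimension. Both are finite for Lipschitz families with finitely many bounded parameters and for the attractors of many dissipative equations~\cite{robinson}.

\paragraph{Main Contributions.}
We prove that the worst-case minimum width over input sets with $\dimH\sV\le h$ and $\dimB\sV\le p$ is exactly $\floor{h+p}+n+1$. For Lipschitz families with $d$ parameters, it is $2d+n+1$ (see Corollary~\ref{cor.exact}). For each individual $\sV$, we show that from width $2\floor{\dimH\sV}+n+1$ on, the first linear map of the NN is the only obstruction to approximation (see Theorem~\ref{thm.bottleneck}). Hausdorff dimension alone gives no control of the width (see Theorem~\ref{thm.lower}). Lastly, we bound the number of sensors for every compact $\sV$ by its covering numbers and show that the bound is sharp when these grow polynomially (see Theorems~\ref{thm.sensors} \&~\ref{thm.sensorslower}).

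\section{Lower Bounds on the Width of Operator Neural Networks}\label{sec.lower}

A NN cannot distinguish two inputs whose difference lies in the kernel of its first weight matrix~\cite{lu}. To use this on a thin input set, we need the set to contain differences in every direction. We also need such differences at every scale, since the NN may weight $u$ and $\by$ very unequally. The splitting of binary digits below follows the idea of Kan's example in the appendix of~\cite{sauer}.

\begin{lemma}\label{lem.difference}
Let $k\geq1$ be an integer and $0\le\alpha\le1/2$. There is a compact set $A\subset[-2,2]^k$ with $\dimH A\le\alpha(k-1)$ and $\dimB A\le(1-\alpha)(k-1)$ such that
\begin{equation}\label{eq.difference}
A-A\supset\{\bv\in\R^k : |\bv|\in\{0,1,\tfrac12,\tfrac14,\ldots\}\}.
\end{equation}
If $k=2d+1$ for an integer $d\geq1$, then some Lipschitz image of $[0,1]^d$ also satisfies~\eqref{eq.difference}.
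\end{lemma}

\begin{proof}
Choose a set $I$ of positive integers such that $\#(I\cap[1,i])/i$ has lower limit $\alpha$ and upper limit $1-\alpha$. Its complement has the same two limits. Let $C$ consist of the sums $\sum_{i\in I}d_i2^{-i}$ with $d_i\in\{0,1\}$, and define $\tilde C$ in the same way from the complement. Then $C+\tilde C=[0,1]$. For each $i$, the set $C^{k-1}$ is covered by $2^{(k-1)\#(I\cap[1,i])}$ cubes of side $2^{-i}$. Hence $C^{k-1}$ satisfies the two dimension bounds, and so does $\tilde C^{k-1}$.

Up to the order of the coordinates, each face of $[-1,1]^k$ is the difference set
\[
\{(2\bc-\mathbf 1,\pm1):\bc\in C^{k-1}\}-\{(-2\tilde\bc,0):\tilde\bc\in\tilde C^{k-1}\},
\]
where $\mathbf 1=(1,\ldots,1)$. Let $A_0$ be the union of these two sets over all faces, and let $A=\{0\}\cup\bigcup_{i\geq0}2^{-i}A_0$. Then $A$ is compact, satisfies~\eqref{eq.difference}, and has the same Hausdorff dimension as $A_0$. All but $\cO(\log(1/\delta))$ of the copies of $A_0$ lie with $0$ in one cube of side $\delta$. Thus $N(A,\delta)=\cO(N(A_0,\delta)\log(1/\delta))$, which gives the bound on $\dimB A$.

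If $k=2d+1$, each face is also of the form $\{(\bc,0,\pm1)\}-\{(0,\tilde\bc,0)\}$ with $\bc,\tilde\bc\in[-1,1]^d$. We may therefore take $A_0$ to be a finite union of $d$-dimensional cubes. Parametrize them on disjoint closed subcubes of $(0,1)^d$ and extend to a Lipschitz map $\gamma_0:[0,1]^d\to\R^k$ that vanishes on the boundary. Set $\gamma(\bx)=2^{-i}\gamma_0(2^{i+1}\bx-\mathbf 1)$ on $[2^{-i-1},2^{-i}]^d$ for $i\geq0$, and $\gamma=0$ elsewhere on $[0,1]^d$. Then $\gamma$ is Lipschitz, and its image contains every $2^{-i}A_0$.
\end{proof}

\begin{theorem}\label{thm.lower}
Let $\sK_1=\sK_2=[0,1]^n$ and let $G$ be the identity operator. The following statements hold for all activation functions, all depths, and all choices of sensors.
\begin{enumerate}
\item For $0\le h\le p<\infty$, there are $\varepsilon_0>0$ and a compact set $\sV$ of polynomials, with $\dimH\sV\le h$ and $\dimB\sV\le p$, such that every operator NN of width at most $\floor{h+p}+n$ has error at least $\varepsilon_0$. If $h=p=d$ is a positive integer, then $\sV$ can be a Lipschitz image of $[0,1]^d$.
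\item For every positive sequence $\varepsilon_w\to0$, there is a compact set $\sV$ with $\dimH\sV=0$ such that, for each $w\geq1$, every operator NN of width at most $w$ has error at least $\varepsilon_w$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, let $k=\floor{h+p}+1$. Take $\alpha=\min\{1/2,h/(k-1)\}$, or $\alpha=0$ if $k=1$. Since $k-1\le h+p\le2p$, we have $\alpha(k-1)\le h$ and $(1-\alpha)(k-1)\le p$. Let $A$ be given by Lemma~\ref{lem.difference}, using the Lipschitz image when $h=p=d$ is a positive integer. Define
\[
P_{\ba}(\by)=\sum_{l=1}^n y_l^{k+1}+\sum_{i=1}^k a_iy_1^{i-1},\qquad \sV=\{P_{\ba}:\ba\in A\}.
\]
The map $\ba\mapsto P_{\ba}$ is affine, so $\sV$ satisfies the dimension bounds.

Consider the continuous function
\[
\Delta(\ba,\ba',\bb)=\max_{\by\in[1/4,3/4]^n}|P_{\ba'}(\by+\bb)-P_{\ba}(\by)|
\]
on the compact set of triples with $\ba,\ba'\in A$, $\bb\in\R^n$, and $1/8\le|(\ba'-\ba,\bb)|\le1/4$. If $\Delta$ vanished, then $P_{\ba'}(\by+\bb)=P_{\ba}(\by)$ would be an identity of polynomials. The coefficients of $y_l^k$ would give $\bb=0$, and then $\ba'=\ba$, which is excluded. Hence $\Delta\geq2\varepsilon_0$ for some $\varepsilon_0>0$.

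Now take an operator NN of width at most $k+n-1$. The map $(\ba,\by)\mapsto T_0(SP_{\ba},\by)$ is affine on $\R^{k+n}$, so it is constant along some vector $(\bv,\bb)\neq0$. Scale this vector to have norm $1/4$. If $\bv\neq0$, multiply it by a further factor in $(1/2,1]$ so that $|\bv|$ is a power of two. By~\eqref{eq.difference}, we have $\bv=\ba'-\ba$ with $\ba,\ba'\in A$. For every $\by\in[1/4,3/4]^n$, the NN returns the same value at $(P_{\ba},\by)$ and at $(P_{\ba'},\by+\bb)$. Its error is therefore at least $\Delta(\ba,\ba',\bb)/2\geq\varepsilon_0$.

For the second statement, let $A_w\subset[-2,2]^{w+1}$ be the set from Lemma~\ref{lem.difference} with $k=w+1$ and $\alpha=0$. Using bump functions with disjoint supports, choose a linear isometry $Q_w:\R^{w+1}\to\cC([0,1]^n)$. The set $\sV=\{0\}\cup\bigcup_w2\varepsilon_wQ_w(A_w)$ is compact and has Hausdorff dimension zero. In a NN of width at most $w$, the map $\ba\mapsto T_0(SQ_w\ba,\by)$ is constant along a vector $\bv$ with $|\bv|=1$ that does not depend on $\by$. By~\eqref{eq.difference}, two elements of $\sV$ at distance $2\varepsilon_w$ produce the same output for every $\by$.
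\end{proof}

The width-five theorem of~\cite{yu} applies to every set in Theorem~\ref{thm.lower}. The second statement shows that, once the truncation neurons are removed, the required width can grow faster than any prescribed increasing function of $1/\varepsilon$.

\section{Construction of the Narrowest Operator Neural Network}\label{sec.upper}

We now show that the first statement of Theorem~\ref{thm.lower} is sharp. We build a ReLU NN first and then transfer it, at the same width, to the following class.

\begin{definition}
A continuous function $\sigma:\R\to\R$ is \textit{admissible} if either (i) it is $C^2$ and non-affine on some open interval, or (ii) it is affine on each of two adjacent intervals, with different slopes.
\end{definition}

Every continuous, non-affine, piecewise $C^2$ function is admissible. Examples include ReLU, leaky ReLU, GELU, sigmoid, tanh, sine, and all non-affine polynomials. We use the following theorem of Hanin and Sellke~\cite{hanin}: every continuous real function on a compact subset of $\R^q$ is a uniform limit of ReLU NNs of width $q+1$.

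\subsection{Maps That Resolve an Operator}

Let $Z=\sV\times\sK_2$ and $f(u,\by)=G(u)(\by)$, so that $f$ is continuous on the compact space $Z$. Fix $\varepsilon>0$. We say that a continuous map $\Lambda:Z\to\R^q$ \textit{resolves} $G$ if $|f(\zeta)-f(\zeta')|<2\varepsilon$ whenever $\Lambda(\zeta)=\Lambda(\zeta')$. The next lemma is a standard compactness argument.

\begin{lemma}\label{lem.resolve}
A continuous map $\Lambda:Z\to\R^q$ resolves $G$ if and only if $|f-g\circ\Lambda|<\varepsilon$ on $Z$ for some continuous $g:\Lambda(Z)\to\R$. In this case, there is an $\eta>0$ such that
\begin{equation}\label{eq.margin}
|\Lambda(\zeta)-\Lambda(\zeta')|\le\eta\quad\Longrightarrow\quad|f(\zeta)-f(\zeta')|<2\varepsilon.
\end{equation}
In particular, every continuous map within $\eta/2$ of $\Lambda$ also resolves $G$.
\end{lemma}

\begin{proof}
If $g$ exists, then $\Lambda$ resolves $G$ by the triangle inequality. Conversely, suppose that $\Lambda$ resolves $G$. For $\bz\in\Lambda(Z)$, let $c_{\bz}$ be the average of the maximum and the minimum of $f$ on $\Lambda^{-1}(\bz)$. Then $|f-c_{\bz}|<\varepsilon$ on this fiber and, by compactness, on the preimage of a neighborhood of $\bz$. We obtain $g$ by combining finitely many of the constants $c_{\bz}$ with a partition of unity. Finally, the pairs with $|f(\zeta)-f(\zeta')|\geq2\varepsilon$ form a compact set on which $|\Lambda(\zeta)-\Lambda(\zeta')|$ is positive. This gives~\eqref{eq.margin}.
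\end{proof}

\subsection{Continuous Truncation and the Removal of a Coordinate}

The product of a $q$-dimensional polyhedron with an interval embeds in $\R^{2q+1}$~\cite{repovs}. We need an approximate version of this fact for compact sets, with a map simple enough for a narrow NN. We begin with the classical step of pushing a set of small dimension onto the skeleton of a generic grid.

\begin{lemma}\label{lem.staircase}
Let $B\subset\R^k$ and $Y\subset\R^n$ be compact, with $2\floor{\dimH B}<k$, and let $\delta>0$. There are continuous nondecreasing functions $s_1,\ldots,s_k$ and a constant $c$ such that the map $\Theta:\R^{k+n}\to\R^{k+n-1}$,
\[
\Theta(\bz,\by)=\big(s_1(z_1)-s_k(z_k),\ \ldots,\ s_{k-1}(z_{k-1})-s_k(z_k),\ y_1-cs_k(z_k),\ y_2,\ \ldots,\ y_n\big),
\]
has fibers of diameter at most $2\delta$ on $B\times Y$.
\end{lemma}

\begin{proof}
Let $q=\floor{\dimH B}$. The projection of $B$ onto any $q+1$ coordinates has Lebesgue measure zero. Hence, for almost every $\ba\in\R^k$, no point $\bz\in B$ satisfies $z_i\in a_i+\delta\Z$ for $q+1$ indices $i$. Fix such an $\ba$. The $(q+1)$th smallest of the numbers $\operatorname{dist}(z_i,a_i+\delta\Z)$ is continuous and positive on $B$, so it is at least some $\gamma\in(0,\delta/2)$. Define
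\[
s_i(t)=a_i+\delta j\qquad\text{for }t\in[a_i+\delta j+\gamma,\ a_i+\delta(j+1)-\gamma],\quad j\in\Z,
\]
and interpolate linearly between these intervals. Then $|s_i(t)-t|\le\delta$ for all $t$. For each $\bz\in B$, we have $s_i(z_i)\in a_i+\delta\Z$ for all but at most $q$ indices.

Choose $c$ with $c\delta>\operatorname{diam}Y$, and suppose that $\Theta(\bz,\by)=\Theta(\bz',\by')$ for two points of $B\times Y$. The differences $s_i(z_i)-s_i(z_i')$, $1\le i\le k$, have a common value $\tau$. Since $2q<k$, there is an index $i$ for which both terms lie in $a_i+\delta\Z$, so $\tau\in\delta\Z$. On the other hand, $y_1-y_1'=c\tau$ gives $|\tau|<\delta$. Therefore $\tau=0$, which implies that $\by=\by'$ and $|\bz-\bz'|\le2\delta$.
\end{proof}

\subsection{Sweeping Without a Spare Neuron}

A ReLU NN of width one cannot compute a staircase, so we cannot evaluate the functions $s_i$ side by side. We instead treat the coordinate to be discarded as a time variable. A rising hyperplane collects each input when it reaches that input's time, and from then on moves it along with the inputs already collected. The basic move is the projection onto a half-space by one ReLU layer, which is also used in~\cite{kim}.

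\begin{lemma}\label{lem.sweep}
Let $w\geq2$ and let $\Theta:\R^{w-1}\times\R\to\R^{w-1}$ have components
\[
\Theta_i(\bxi,t)=\varphi_i(\xi_i)+\psi_i(t),
\]
where $\varphi_i$ and $\psi_i$ are continuous and $\varphi_i$ is nondecreasing. For all $R,\eta>0$, there are a ReLU NN $\Psi:\R^w\to\R^{w-1}$ of width $w$ and a homeomorphism $H$ of $\R^{w-1}$ such that $|H\circ\Psi-\Theta|\le3\eta$ on $[-R,R]^w$.
\end{lemma}

\begin{proof}
Adding $\eta x/R$ to $\varphi_i(x)$ changes $\Theta$ by at most $\eta$ on the cube. We may thus assume that each $\varphi_i$ is an increasing homeomorphism of $\R$ and prove the bound $2\eta$.

\textit{Step 1: a finite-dimensional family.} Choose knots $\beta_1<\cdots<\beta_L$, with gaps at most $\eta$, such that $[\beta_1,\beta_L]$ contains all values of all the $\Theta_i$ on the cube. For $\theta=(\theta_0,\ldots,\theta_L)\in\R^{L+1}$, let $r_\theta$ be the continuous piecewise linear function that equals $x+\theta_0$ for $x\le\beta_1$, whose slope is multiplied by $e^{\theta_l}$ at $\beta_l$, and that has no other breakpoints. If $\tilde\theta$ differs from $\theta$ only in entry $l$, then
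\begin{equation}\label{eq.elementary}
r_{\tilde\theta}\circ r_\theta^{-1}(x)=x+\mu\,\ell(x)_+,\qquad\text{where $\ell$ is affine and }1+\mu\ell'>0.
\end{equation}
For $l=0$, we have $\ell\equiv1$ and $\mu=\tilde\theta_0-\theta_0$. For $l\geq1$, we have $\ell(x)=x-r_\theta(\beta_l)$ and $\mu=e^{\tilde\theta_l-\theta_l}-1$. For a list $\vartheta=(\theta^{(1)},\ldots,\theta^{(w-1)})$ of such parameters, let $H_\vartheta$ be the homeomorphism that applies $r_{\theta^{(i)}}^{-1}$ to the $i$th coordinate. The value $H_\vartheta(\bxi)$ is jointly continuous in $\vartheta$ and $\bxi$.

For each $t$, choose $\theta^{(i)}(t)$ so that $r_{\theta^{(i)}(t)}$ agrees at the knots with the inverse of $x\mapsto\varphi_i(x)+\psi_i(t)$ and has slope one outside $[\beta_1,\beta_L]$. The resulting list $\vartheta(t)$ is continuous in $t$. If $\Theta_i(\bxi,t)\in[\beta_l,\beta_{l+1}]$, then the $i$th component of $H_{\vartheta(t)}(\bxi)$ lies in the same interval. Hence $|H_{\vartheta(t)}(\bxi)-\Theta(\bxi,t)|\le\eta$ on the cube.

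\textit{Step 2: changing one parameter at a time.} Take equally spaced times $-R=\tau_0<\cdots<\tau_J=R$. Let $\vartheta^0=\vartheta(\tau_0)$. Obtain $\vartheta^j$ from $\vartheta^{j-1}$ by resetting one scalar entry to its value in $\vartheta(\tau_j)$, visiting the $(L+1)(w-1)$ entries in cyclic order. Write $H_j=H_{\vartheta^j}$. No entry is more than $(L+1)(w-1)$ steps out of date. By uniform continuity, for large $J$ we have
\begin{equation}\label{eq.track}
|H_{j-1}(\bxi)-\Theta(\bxi,t)|\le2\eta,\quad|H_j(\bxi)-\Theta(\bxi,t)|\le2\eta,\qquad|\bxi|\le R,\quad t\in[\tau_{j-1},\tau_j].
\end{equation}
By~\eqref{eq.elementary}, the map $E_j=H_j^{-1}\circ H_{j-1}$ has the form $E_j(\bxi)=\bxi+\mu\,\ell(\xi_i)_+\be_i$, where $i$, $\mu$, and $\ell$ depend on $j$.

\textit{Step 3: the NN.} We use $J$ blocks of two layers. Inductively, the states $(\bxi,t)$ that enter block $j$ form a compact set on which $t\geq\tau_{j-1}$. Let $M>0$ be an upper bound for $\ell(\xi_i)$ on this set, and choose $\nu>0$ with $\nu M(2+\mu\ell')\le\tau_j-\tau_{j-1}$. Put
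\[
a(\bxi,t)=\ell(\xi_i)-\frac{t-\tau_{j-1}}{\nu},\qquad\bv=\big(\mu\be_i,\ \nu(1+\mu\ell')\big).
\]
The first layer adds $a(\bxi,t)_+\bv$ to the state, and the second replaces $t$ by $\max\{t,\tau_j\}$. To see that the first map is a ReLU layer, note that $a$ decreases by one along $\bv$. Take affine coordinates consisting of $-a$ and $w-1$ functions that are constant along $\bv$. In these coordinates, the map replaces $-a$ by $-a+a_+=(-a)_+$ and fixes the rest. In both layers, the fixed coordinates are propagated by $x=(x+C)_+-C$ with $C$ large. Each layer therefore has width $w$.

If $a>0$, then $t<\tau_{j-1}+\nu M$ and $a\le M$, so $t$ is at most $\tau_j$ both before and after the first layer. Block $j$ thus computes
\[
(\bxi,t)\longmapsto\big(\bxi+\mu\,a(\bxi,t)_+\be_i,\ \max\{t,\tau_j\}\big).
\]
It fixes the states with $t\geq\tau_j$, and it sends $(\bxi,\tau_{j-1})$ to $(E_j(\bxi),\tau_j)$. For $t\in[\tau_{j-1},\tau_j]$, it sends $(\bxi,t)$ to $(\bxi^*,\tau_j)$ with $\bxi^*$ on the segment from $\bxi$ to $E_j(\bxi)$, because $0\le a_+\le\ell(\xi_i)_+$.

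Let $\Psi$ return the first $w-1$ coordinates after block $J$, and let $H=H_J$. An input with $t\in[\tau_{j-1},\tau_j]$ is fixed by the first $j-1$ blocks, so
\[
H(\Psi(\bxi,t))=H_J\circ E_J\circ\cdots\circ E_{j+1}(\bxi^*)=H_j(\bxi^*).
\]
The map $H_j$ is increasing in each coordinate, and $E_j$ changes only one coordinate. Hence $H_j(\bxi^*)$ lies on the segment from $H_j(\bxi)$ to $H_j(E_j(\bxi))=H_{j-1}(\bxi)$. The claim now follows from~\eqref{eq.track}.
\end{proof}

The NN does not have to compute $H$, because a homeomorphism has no effect on the fibers of $\Psi$.

\subsection{Changing the Activation Function at Fixed Width}

For leaky ReLU and several of its relatives, the following lemma is known~\cite{kim}. For smooth activation functions, we use layers close to the identity to generate flows. Flows appear in the study of deep NNs in~\cite{cuchiero,hwang}, and the decomposition of vector fields into shears and overshears is borrowed from Anders\'en--Lempert theory~\cite{andersen}.

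\begin{lemma}\label{lem.activation}
Let $\sigma$ be admissible and $w\geq2$. On any compact set, every ReLU NN of width at most $w$ is a uniform limit of $\sigma$-activated NNs of width $w$.
\end{lemma}

\begin{proof}
Let $\cS$ be the closure of the $\sigma$-activated NNs $\R^w\to\R^w$ of width $w$ under locally uniform convergence. It is closed under composition. There is a point $c$ with $\sigma'(c)\neq0$, and
\begin{equation}\label{eq.zoom}
\frac{\sigma(c+sz)-\sigma(c)}{s\,\sigma'(c)}\longrightarrow z\qquad\text{as }s\to0,
\end{equation}
locally uniformly, as in~\cite{kidger}. Hence $\cS$ contains all affine maps, as well as the map that applies $\sigma$ to $z_1$ and fixes the other coordinates. It suffices to show that $\cS$ contains $\bz\mapsto((z_1)_+,z_2,\ldots,z_w)$, since a ReLU layer is a composition of this map with permutations.

Suppose that (ii) holds. We rescale $\sigma$ about the corner, reflecting if necessary so that the steeper side is on the right. This lets us apply to $z_1$ the function $g$ with $g(z)=z$ for $z\geq0$ and $g(z)=\rho z$ for $z<0$, where $-1\le\rho<1$. For $R>0$, the function $z\mapsto g(z+R/2)-R/2$ fixes $[0,\infty)$ and maps $[-R,0]$ into $[-\lambda R,0]$, where $\lambda=(1+\rho_+)/2<1$. Composing these functions for $R,\lambda R,\lambda^2R,\ldots$ approximates the ReLU uniformly on $[-R,\infty)$.

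Suppose that (i) holds. Let $\cX$ be the set of continuous vector fields $X$ on $\R^w$ such that, for every compact set $Q$,
\[
\inf_{g\in\cS}\ \sup_{\bz\in Q}|g(\bz)-\bz-sX(\bz)|=o(|s|)\qquad\text{as }s\to0.
\]
This set has three closure properties.
\begin{enumerate}
\item[(a)] It is a vector space that contains the affine fields and is closed under locally uniform limits. Sums are obtained by composing the corresponding maps $g$.
\item[(b)] If $T$ is a smooth diffeomorphism with $T,T^{-1}\in\cS$ and $X\in\cX$, then the pullback $(DT)^{-1}X\circ T$ lies in $\cX$. For this, replace $g$ by $T^{-1}\circ g\circ T$.
\item[(c)] If $X\in\cX$ is locally Lipschitz and its flow exists for all time, then its flow maps lie in $\cS$. Indeed, the maps $g$ are Euler steps with local error $o(|s|)$ on a compact neighborhood of the trajectories. Their iterates converge to the flow by the discrete Gr\"onwall inequality.
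\end{enumerate}

We can choose $c$ with $\sigma'(c)\sigma''(c)\neq0$. The left side of~\eqref{eq.zoom} is then $z+s\kappa z^2+o(|s|)$ with $\kappa\neq0$, so $z_1^2\be_1\in\cX$. Linear pullbacks give $(\ba\cdot\bz)^2\bv\in\cX$ whenever $\ba\cdot\bv=1$. These fields span all homogeneous quadratic fields. In particular, $z_1z_2\be_2\in\cX$, and its flow
\[
T_\lambda(\bz)=(z_1,e^{\lambda z_1}z_2,z_3,\ldots,z_w),\qquad\lambda\in\R,
\]
lies in $\cS$. The pullbacks of $\be_2$ and $z_2^2\be_2$ by $T_\lambda$ are $e^{-\lambda z_1}\be_2$ and $e^{\lambda z_1}z_2^2\be_2$. By the Stone--Weierstrass theorem, $\cX$ contains $\varphi(z_1)\be_2$ and $\varphi(z_1)z_2^2\be_2$ for every continuous $\varphi$. Translating $z_2$ and subtracting shows that it also contains $\varphi(z_1)z_2\be_2$.

Linear pullbacks of $\varphi(z_1)\be_2$ include the fields $(\partial_2P)\be_1-(\partial_1P)\be_2$ with $P=(\alpha z_1+\beta z_2)^j$. Such powers span all polynomials in $z_1$ and $z_2$, so $P$ may be any polynomial. Taking $P=z_2\psi(z_1)$ and adding $\psi'(z_1)z_2\be_2$, we obtain $\psi(z_1)\be_1\in\cX$ for every polynomial $\psi$. By (a), we have $(-z_1)_+\be_1\in\cX$. The time-$t$ flow of this field multiplies negative values of $z_1$ by $e^{-t}$ and fixes everything else. Letting $t\to\infty$ completes the proof.
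\end{proof}

\subsection{Assembling the Operator NN}

The preceding lemmas show that, above a threshold set by the Hausdorff dimension, the later layers can use all the information that passes through the first.

\begin{theorem}\label{thm.bottleneck}
Let $\sigma$ be admissible, and fix $\varepsilon>0$ and the sensors. Let $w\geq2\floor{\dimH S(\sV)}+n+1$, which holds in particular if $w\geq2\floor{\dimH\sV}+n+1$. There is a $\sigma$-activated operator NN with these sensors, width at most $w$, and error less than $\varepsilon$ if and only if there is a linear map $T:\R^{m+n}\to\R^w$ such that $\Lambda(u,\by)=T(Su,\by)$ resolves $G$.
\end{theorem}

\begin{proof}
Given such a NN, we take $T$ to be its first weight matrix, padded with zero rows.

Conversely, suppose that $T$ is given, and let $k=w-n$. By Lemma~\ref{lem.resolve}, we may perturb $T$ so that $\by\mapsto T(0,\by)$ is injective. After a linear change of coordinates in $\R^w$, we then have
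\[
\Lambda(u,\by)=(L_1Su,\ L_2Su+\by)\in\R^k\times\R^n
\]
for linear maps $L_1$ and $L_2$. The image of $\Lambda$ lies in $B\times Y$, where $B=L_1S(\sV)$ and $Y=L_2S(\sV)+\sK_2$. Linear maps do not increase Hausdorff dimension, so $2\floor{\dimH B}<k$.

Take $\eta$ as in~\eqref{eq.margin}, and let $\Theta$ be given by Lemma~\ref{lem.staircase} with $\delta=\eta/2$. Then $\Theta\circ\Lambda$ resolves $G$. With $t=z_k$, the map $\Theta$ has the form required by Lemma~\ref{lem.sweep}. We choose $H\circ\Psi$ so close to $\Theta$ on $B\times Y$ that $H\circ\Psi\circ\Lambda$ still resolves $G$. It follows that $\Psi\circ\Lambda$ resolves $G$.

By Lemma~\ref{lem.resolve}, there is a continuous function $g$ on a compact subset of $\R^{w-1}$ such that
\[
\max_Z|f-g\circ\Psi\circ\Lambda|<\varepsilon.
\]
By the theorem of Hanin and Sellke, we can replace $g$ by a ReLU NN of width $w$ and keep this strict inequality. Merging consecutive affine maps, we see that $g\circ\Psi\circ T$ is a ReLU NN of width $w$. Lemma~\ref{lem.activation} converts it into a $\sigma$-activated NN.
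\end{proof}

It remains to find the first layer, and here we use Ma\~n\'e's projection argument~\cite{mane}. We also need two standard product inequalities~\cite[Chapter~7]{falconer}. For a compact set $A\subset\R^m$,
\begin{equation}\label{eq.product}
2\dimH A\le\dimH(A\times A)\le\dimH A+\dimB A.
\end{equation}
The second inequality holds in every compact metric space, with the same proof: if $U$ has diameter at most $\delta$, then $U\times A$ is covered by $N(A,\delta)$ sets of diameter at most $\delta$.

\begin{theorem}\label{thm.main}
Let $\sigma$ be admissible, and suppose that $D=\dimH(\sV\times\sV)$ is finite. For every continuous operator $G$ and every $\varepsilon>0$, there is a $\sigma$-activated operator NN of width at most $\floor{D}+n+1$ with error less than $\varepsilon$. It may use any sensors for which $Su=Sv$ implies $\|G(u)-G(v)\|<2\varepsilon$ on $\sV$.
\end{theorem}

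\begin{proof}
Such sensors exist, because the pairs $(u,v)$ with $\|G(u)-G(v)\|\geq2\varepsilon$ form a compact set that is covered by the open sets $\{u(x)\neq v(x)\}$, $x\in\sK_1$.

Let $A=S(\sV)$ and $k=\floor{D}+1$. Since $S$ is Lipschitz, $\dimH(A\times A)\le D$. We claim that some linear map $L:\R^m\to\R^k$ is injective on $A$. This is clear if $m\le k$. If $m>k$, the directions of the nonzero vectors in $A-A$ form a countable union of Lipschitz images of subsets of $A\times A$. This set has dimension at most $D<m-1$, so it misses a point of the unit sphere. The orthogonal projection along that direction is injective on $A$ and does not increase $\dimH(A\times A)$. Repeating this step proves the claim.

The map $(u,\by)\mapsto(LSu,\by)\in\R^{k+n}$ resolves $G$, and~\eqref{eq.product} gives $2\floor{\dimH A}\le\floor{D}=k-1$. We conclude by applying Theorem~\ref{thm.bottleneck} with $w=k+n$.
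\end{proof}

We call a width \textit{universal} for $\sV$ if operator NNs of at most that width approximate every continuous operator on $\sV$ with arbitrarily small error.

\begin{corollary}\label{cor.exact}
Let $\sigma$ be admissible, $\sK_1=\sK_2=[0,1]^n$, and $0\le h\le p<\infty$. The smallest width that is universal for every compact $\sV$ with $\dimH\sV\le h$ and $\dimB\sV\le p$ is
\[
\floor{h+p}+n+1.
\]
For an integer $d\geq1$, the smallest width that is universal for every Lipschitz image of $[0,1]^d$ in $\cC(\sK_1)$ is $2d+n+1$.
\end{corollary}

\begin{proof}
We have $\dimH(\sV\times\sV)\le h+p$, and Lipschitz images of $[0,1]^d$ satisfy the hypotheses with $h=p=d$. Theorem~\ref{thm.main} gives the upper bounds, and Theorem~\ref{thm.lower} gives the lower bounds.
\end{proof}

For example, width five is universal without truncation for all input sets of box-counting dimension at most $d$ precisely when $\floor{2d}+n\le4$. Since Theorem~\ref{thm.lower} allows arbitrary activation functions, no specially designed activation function can lower these widths.

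\section{Size of the Sampling Device}\label{sec.sensors}

Let $m(\sV,\varepsilon)$ be the least number of sensors for which $Su=Sv$ implies $\|u-v\|<\varepsilon$ on $\sV$. If $G$ has Lipschitz constant $C_G$, then Theorem~\ref{thm.main} needs only $m(\sV,2\varepsilon/C_G)$ sensors. For the identity operator, every operator NN with error less than $\varepsilon$ needs at least $m(\sV,2\varepsilon)$ sensors, with or without truncation.

A set of $N$ functions can be separated by $N-1$ sensors, as in Bondy's theorem~\cite{bondy}. This does not apply directly to a net in $\sV$, since sensors that separate two points of the net need not separate the functions near them. We avoid the difficulty by adapting the analysis of greedy graph spanners~\cite{althofer}.

\begin{theorem}\label{thm.sensors}
For every compact set $\sV\subset\cC(\sK_1)$, every $\varepsilon>0$, and every integer $g\geq1$,
\[
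m(\sV,\varepsilon)\le N+N^{1+1/g},\qquad\text{where }N=N\Big(\sV,\frac{\varepsilon}{2g+1}\Big).
\]
In particular, if $N(\sV,\delta)=\cO(\delta^{-d})$ as $\delta\to0$, then $m(\sV,\varepsilon)=\cO\big((\log(1/\varepsilon)/\varepsilon)^d\big)$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
We select the sensors one at a time. Suppose that $x_1,\ldots,x_{j-1}$ have been chosen and that some $u_j,v_j\in\sV$ with $\|u_j-v_j\|\geq\varepsilon$ agree at all of them. We then choose $x_j$ with $|u_j(x_j)-v_j(x_j)|\geq\varepsilon$. We must bound the number of steps.

Partition $\sV$ into at most $N$ cells of diameter at most $\delta=\varepsilon/(2g+1)$. Form a multigraph on the cells in which edge $j$ joins the cell of $u_j$ to the cell of $v_j$. Consider a cycle of length $l\geq1$, counting loops and double edges as cycles. List its pairs as $(a_1,b_1),\ldots,(a_l,b_l)$, ordered so that $b_i$ and $a_{i+1}$ share a cell, where $a_{l+1}=a_1$. Then
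\[
\Big\|\sum_{i=1}^l(b_i-a_i)\Big\|=\Big\|\sum_{i=1}^l(b_i-a_{i+1})\Big\|\le l\delta.
\]
Let $j$ be the earliest edge of the cycle. Every other pair in the cycle was selected later and hence agrees at $x_j$. The sum on the left therefore has absolute value at least $\varepsilon$ at $x_j$. It follows that $l\geq2g+1$.

Suppose that there are more than $N(1+N^{1/g})$ edges. Repeatedly deleting vertices of degree at most $1+N^{1/g}$ leaves a nonempty graph in which every degree exceeds $1+N^{1/g}$. More than $N$ non-backtracking paths of length $g$ start at any of its vertices. Two of them have the same endpoint, which gives a cycle of length at most $2g$. This contradiction proves the first statement.

For the second, take $g=\lceil\log(1/\varepsilon)\rceil$. Then $N=\cO((\log(1/\varepsilon)/\varepsilon)^d)$ and $N^{1/g}=\cO(1)$.
\end{proof}

The logarithm cannot be removed. To show this, we build an input set from graphs without short cycles, using a greedy construction in the manner of Erd\H{o}s and Sachs~\cite{erdos}.

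\begin{theorem}\label{thm.sensorslower}
For every $d>0$, there is a countable compact set $\sV\subset\cC([0,1])$ with $N(\sV,\delta)=\cO(\delta^{-d})$ such that, for all sufficiently small $\varepsilon$,
\[
m(\sV,\varepsilon)\geq\frac18\Big(\frac{d\log_2(1/\varepsilon)}{\varepsilon}\Big)^d.
\]
\end{theorem}

\begin{proof}
For each $r\geq2$, start with the complete binary tree that has $2^r$ leaves. As long as possible, join two unmatched leaves whose distance in the current graph is at least $r$, and call the new edge a \textit{link}. All degrees remain at most three, so at most $2^{r-1}$ vertices lie within distance $r-1$ of an unmatched leaf. The process thus ends with at most $2^{r-1}$ unmatched leaves and at least $2^{r-2}$ links. Every cycle has length at least $r+1$, as we see by considering its most recently added link.

Let $e$ be a link with endpoints $a$ and $b$. For a vertex $v$, let $\rho_e(v)$ be the least number of tree edges on a path from $a$ to $v$ that avoids $e$, and set $\phi_e(v)=\min\{1,2\rho_e(v)/r\}$. A simple path from $a$ to $b$ that avoids $e$ has at least $r$ edges. It begins with a tree edge and has no two consecutive links, so at least half of its edges are tree edges. Hence $\phi_e(a)=0$ and $\phi_e(b)=1$. Moreover, $\phi_e$ takes equal values at the ends of every other link and changes by at most $2/r$ across a tree edge.

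Choose continuous functions $\chi_e:[0,1]\to[0,1]$ with maximum one and pairwise disjoint supports, one for each link of each graph. For every leaf $v$ of the $r$th graph, define
\[
u_v=\varepsilon_r\sum_e\phi_e(v)\chi_e,\qquad\varepsilon_r=r2^{-r/d},
\]
where the sum is over the links of that graph. Let $\sV_r$ be the set of these functions, and let $\sV=\{0\}\cup\bigcup_r\sV_r$. Since $\varepsilon_r\to0$, the set $\sV$ is compact.

If $e$ joins $a$ and $b$, then $u_b-u_a=\varepsilon_r\chi_e$. For $\varepsilon\le\varepsilon_r$, a sensor is therefore needed in the support of each such $\chi_e$, so $m(\sV,\varepsilon)\geq2^{r-2}$. Take the largest $r$ with $\varepsilon_r\geq\varepsilon$. Then $\varepsilon_{r+1}<\varepsilon$, which means that $2^{r+1}>((r+1)/\varepsilon)^d$. In particular, $r+1>d\log_2(1/\varepsilon)$, and the lower bound follows.

It remains to estimate the covering numbers. For $0\le i\le r$, group the leaves according to their ancestor $i$ levels up. Leaves in the same group are joined by at most $2i$ tree edges, so $\sV_r$ is covered by $2^{r-i}$ sets of diameter at most $4i\,2^{-r/d}$. Given $\delta>0$, the sets $\sV_r$ with $\varepsilon_r\le\delta$ lie with $0$ in one set of diameter at most $\delta$. For the other values of $r$, put $s_r=\delta2^{r/d}<r$ and $i=\floor{s_r/4}$. We obtain
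\[
N(\sV,\delta)\le1+\sum_r2^{r-\floor{s_r/4}}=1+\delta^{-d}\sum_rs_r^d\,2^{-\floor{s_r/4}}.
\]
The numbers $s_r$ belong to a geometric progression with ratio $2^{1/d}$, so the last sum is bounded independently of $\delta$.
\end{proof}

Thus $m=\cO(\log(1/\varepsilon))$ fails even for countable input sets of arbitrarily small box-counting dimension. For the identity operator on the set in Theorem~\ref{thm.sensorslower}, the width $m+n+5$ of~\cite{yu} is at least of order $(\log(1/\varepsilon)/\varepsilon)^d$. However, $\sV\times\sV$ is countable and $n=1$, so Theorem~\ref{thm.main} gives width two at every accuracy.

\section{Conclusion}
Without truncated inputs, the worst-case minimum width of an operator NN is $\floor{h+p}+n+1$ on input sets of Hausdorff dimension at most $h$ and box-counting dimension at most $p$ (see Corollary~\ref{cor.exact}). The value is the same for every admissible activation function, and no other activation function does better. If only the Hausdorff dimension is bounded, then no constant width suffices (see Theorem~\ref{thm.lower}). The number of sensors behaves quite differently: for covering numbers $\cO(\delta^{-d})$, its worst-case order is $(\log(1/\varepsilon)/\varepsilon)^d$ (see Theorems~\ref{thm.sensors} \&~\ref{thm.sensorslower}). We have not estimated the depth or the size of the weights. We also leave open the exact width for smoothly embedded families of input functions.

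\end{document}
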